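# Learning Homology without Alignments: A Nearly Tight Margin Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum-margin method of Joachims, Galor and Elber for homology prediction assumes that every training pair comes with its best alignment. We determine the worst-case price of dropping this assumption. Let $\rho\ge 1$ be the ratio of feature radius to margin in a separable task, and let $L$ be the sequence length. With alignments, $O(\rho^2)$ examples suffice. Without them, $O(\rho^2L)$ examples suffice, and we prove that every learner needs $\rho^2L^{1-o(1)}$ whenever $\rho$ is bounded away from 1. The hard instances are linear local alignment models whose alphabet and number of parameters grow with $L$. For a conventional table of edit costs over a growing alphabet, we obtain $\rho^2L^{1-\delta}$ for any $\delta>0$ once $\rho$ exceeds a suitable power of $\log L$. Finally, if Learning with Errors is hard for quasi-polynomial time, then no polynomial-time learner exists for any fixed $\rho>1$.

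## 1 Introduction

A similarity score for sequences is useful for homology detection if it ranks the homolog of a native sequence above a set of decoys. Joachims, Galor and Elber [8] learn such a score by solving a convex quadratic program. On separable data, their bound on the number of generated constraints depends only on the ratio $\rho$ between the radius of the feature vectors and the margin. Convexity comes from what they call a simplifying assumption, namely that the best alignment of each native to its homolog is known. They suggest taking it from structural alignment, which requires much more information than a homology label.

In this paper we ask whether a guarantee in terms of $\rho$ alone can survive without that assumption. We show that it cannot. The number of examples needed for sequences of length $L$ rises from $O(\rho^2)$ to between $\rho^2L^{1-o(1)}$ and $O(\rho^2L)$, in the worst case over alignment models. The lower bound holds for every learner, with one decoy per example, and even when the margin is 99% of the largest possible. Annotating each example with $b$ arbitrary bits divides the lower bound by only $b+1$. Since an alignment takes $O(L)$ bits, it is close to the shortest annotation that restores the guarantee of [8]. We also prove a lower bound for ordinary edit costs at polylogarithmic $\rho$. Under a cryptographic assumption, we show that polynomial running time is lost as well.

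A factor of $L$ is easy to force if the exponentially many alignments of a pair can be given unrelated feature vectors. However, an alignment model builds all of them additively from $O(L^2)$ pieces. Our main construction shows that this structure gives almost no protection. It stores $L^{1-o(1)}$ bits in one parameter vector so that any one of them can be read, at nearly maximal margin, by comparing two alignment scores.

## 2 Sequence Alignment

An *alignment model* consists of a finite alphabet and a map $\phi$ that assigns a vector in $\mathbb R^d$ to each operation. An operation pairs two letters, deletes a letter, or inserts a letter. A local alignment $a$ of $s_1$ and $s_2$ is a possibly empty sequence of operations that turns a substring of $s_1$ into a substring of $s_2$. As in [8], feature vectors and similarity scores are

$$\Psi(s_1,s_2,a)=\sum_{i=1}^{|a|}\phi(a_i),\qquad D_w(s_1,s_2)=\max_a\; w^T\Psi(s_1,s_2,a).\tag{1}$$

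An alignment is determined by its two starting points and the types of its operations. Two sequences of length at most $L$ therefore have at most $(L+1)^2\sum_{i\le 2L}3^i\le 2^{6L}$ alignments.

Our lower bounds use two simple kinds of model.

- In a *tied-match model* with $d$ parameters, the letters are pairs $(i,j)$ with $1\le i\le L$ and $1\le j\le d$. Pairing $(i,j)$ with itself has the $j$-th unit vector as its attribute vector. All other operations have attribute vector zero.
- In an *edit-cost model*, every operation has its own unit vector. This is the table of pairing, deletion and insertion costs used in [17].

Logarithms are to base 2.

## 3 Homology Prediction

An example consists of a native $s^N$, a homolog $s^H$, and a nonempty set $S^D$ of decoys. A predictor receives $s^N$ and the unordered set of candidates $S^D\cup\{s^H\}$. It errs unless it selects $s^H$.

A distribution over examples is an *$(L,\rho)$-task* if all its sequences have length at most $L$, and there are a vector $w^*$ and a radius $B$ with $B\|w^*\|\le\rho$ such that every example in the support satisfies

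$$\|\Psi(s^N,s,a)\|\le B\quad\text{for all candidates $s$ and alignments $a$},\tag{2}$$

$$D_{w^*}(s^N,s^H)\ge D_{w^*}(s^N,s)+1\quad\text{for all } s\in S^D.\tag{3}$$

Decoy scores are nonnegative, so $\rho\ge1$ in every task. A learner knows the model, $L$, $\rho$ and $B$, and it receives $n$ independent examples. It *succeeds* on a task if its expected error is at most $1/4$. Its predictor need not be an alignment score.

Without alignments, this is a latent-variable problem in the sense of [21]. It is also a form of multi-instance learning [18] in which a bag contains all alignments of a pair. Margin bounds in the style of Collins [6] pay for the logarithm of the number of outputs, which here is of order $L$. The closest lower bounds that we know are due to Daniely and Shalev-Shwartz [7]. They show that this logarithm is necessary for unrestricted feature maps, while for an additive sequence model they obtain a factor logarithmic in the length. Both results concern badly chosen empirical risk minimizers under full supervision. Our bounds are nearly linear in the length for additive features, and they apply to all learners that lack the alignments.

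The upper bounds of [19, 14] depend only logarithmically on the length. They measure the radius as the number of parts times the largest norm of a part. In our instances this is much larger than $B$, so there is no conflict.

Both upper bounds below use the standard leave-one-out argument. Suppose that a deterministic algorithm makes at most $U$ updates on any sample. Suppose also that an example causing no update is predicted correctly by the output and can be deleted without changing the output. Among $n+1$ examples, all but $U$ are of this kind. By symmetry, the expected error after $n$ examples is at most $U/(n+1)$. All ties are broken by a fixed rule.

### 3.1 Training with Alignments

In the scenario of [8], example $i$ includes an alignment $a_i$ of $s_i^N$ and $s_i^H$ that has maximum score under $w^*$. The training problem is to minimize $\frac12\|w\|^2+C\sum_i\xi_i^2$ subject to

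$$w^T\big(\Psi(s_i^N,s_i^H,a_i)-\Psi(s_i^N,s,a)\big)\ge1-\xi_i\quad\text{for all } i,\ s\in S_i^D,\ a.\tag{4}$$

Their algorithm cycles through the sample and adds constraints that are violated by more than $\epsilon$. By their Theorem 2, it adds at most $2VR^2/\epsilon^2$ constraints. Here $V$ is the optimal value, and $R^2$ is at most $1/(2C)$ plus the largest squared norm of a difference vector in (4).

**Proposition 1** *With $C=1/(2B^2)$ and $\epsilon=1/2$, the algorithm of [8] has expected error at most $20\rho^2/(n+1)$ on every $(L,\rho)$-task.*

**Proof** The point $(w^*,0)$ is feasible, so $V\le\|w^*\|^2/2$. Since $R^2\le5B^2$, at most $20\rho^2$ constraints are added. An example that contributes none does not influence the run. Its slack is zero, so at termination its homolog beats every decoy by at least $1/2$. The leave-one-out argument applies. ∎

### 3.2 Training without Alignments

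If the alignments are missing, a learner can try all of them. The next bound combines the perceptron with weighted majority voting [12] over a branching pool of learners, a device taken from [3].

**Theorem 1** (UPPER BOUND)
*For every alignment model, there is a learner that uses no training alignments and has expected error at most $68\rho^2L/(n+1)$ on every $(L,\rho)$-task.*

**Proof** Maintain a weighted pool of vectors, starting with the zero vector at weight 1. Each vector votes for its highest-scoring candidate, and the pool predicts by weighted plurality. Cycle through the sample until a pass has no mistakes.

After a mistake, consider each $w$ that voted for a decoy $s$, and let $\hat a$ be its best alignment for $s$. Replace $w$ by the vectors

$$w+\Psi(s^N,s^H,a)-\Psi(s^N,s,\hat a),$$

one for each alignment $a$ of $s^N$ and $s^H$. Give each of them $2^{-6L-1}$ times the weight of $w$. The wrong voters held at least half of the weight and lose at least half of what they held. Hence the total weight after $U$ mistakes is at most $(3/4)^U$.

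Follow the line of descendants that always takes an alignment $a$ optimal under $w^*$. Each of its increments $\Delta$ satisfies $w^{*T}\Delta\ge1$, $w^T\Delta\le0$ and $\|\Delta\|\le2B$. After $j$ increments we have $j\le w^{*T}w\le 2B\|w^*\|\sqrt j$, so $j\le4\rho^2$. This descendant always has weight at least $2^{-28\rho^2L}$. Therefore $U\le 28\rho^2L/\log(4/3)\le68\rho^2L$, and the leave-one-out argument applies. ∎

## 4 Encoding Bits in the Cost Parameters

We first reduce the lower bound to the construction of formulas with sum and maximum gates. We then give two algebraic tools for building such formulas.

### 4.1 From Formulas to Learning Tasks

A *question* is a native $s^N$ with two candidates $s^0,s^1$. We say that $k$ questions are *shattered at ratio $\rho_0$* if they satisfy (2) for some $B$ and the following holds. For every $x\in\{0,1\}^k$ there is a $w_x$ with $B\|w_x\|\le\rho_0$ under which, in each question $j$, candidate $x_j$ beats the other candidate by at least 1.

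A learner has *$b$-bit hints* if every training example comes with a string in $\{0,1\}^b$. These strings may depend in any way on the task and the sample. The case $b=0$ is that of Section 3.2.

**Lemma 1** *Suppose that a tied-match or edit-cost model has $k$ questions of length at most $L$ that are shattered at ratio $\rho_0$. For every $\rho\ge\rho_0$ there is a model of the same kind in which any learner with $b$-bit hints that succeeds on all $(L,\rho)$-tasks with one decoy satisfies*

$$n(b+1)\ge\frac{k\rho^2}{12\rho_0^2}.$$

**Proof** Take $\tau=\lfloor\rho^2/\rho_0^2\rfloor\ge\rho^2/(2\rho_0^2)$ copies of the questions on disjoint letters and parameters. Concatenating the parameter vectors shatters all $K=\tau k$ questions at ratio $\sqrt\tau\rho_0\le\rho$.

Draw $x\in\{0,1\}^K$ uniformly. Let the task choose a uniform question $j$ and declare candidate $x_j$ the homolog. Let $\hat x$ list the trained predictor's answers to all $K$ questions. The sampled indices and the learner's coins are independent of $x$. Given these, $\hat x$ is determined by the $n(b+1)$ bits of labels and hints. Thus the mutual information satisfies $I(x;\hat x)\le n(b+1)$.

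The probabilities $p_j=\Pr[\hat x_j\ne x_j]$ have average at most $1/4$. Fano's inequality in each coordinate and concavity of the binary entropy $H_2$ give

$$I(x;\hat x)\ge K-\sum_jH_2(p_j)\ge K\big(1-H_2(1/4)\big)\ge K/6.\qquad∎$$

A *formula* is an ordered rooted tree whose inner nodes are sum or maximum gates and whose leaves are labeled by variables. Its *size* is the number of leaves. A *term* is a set of leaves reached from the root by keeping all children of sum gates and one child of each maximum gate. The value $F(u)$ is the largest sum of leaf values over a term. A formula has *width $W$* if every term has at most $W$ leaves and these carry distinct variables.

The next lemma adapts the sum and maximum gadgets for longest common subsequence in [2, 5]. What we need in addition is control of the feature radius.

**Lemma 2** *Let $F_0,F_1$ be formulas of total size at most $L$, and name all their leaves by distinct letters. There is a question of length at most $L$, with no letter repeated within a sequence, that has the following properties.*

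*(a) Let $u\ge0$. Suppose that $w$ scores the pairing of each leaf's letter with itself by the value of that leaf's variable under $u$, and scores all other operations on these letters by 0. Then $D_w(s^N,s^\theta)=F_\theta(u)$ for $\theta=0,1$.*

*(b) In a tied-match model, name the $i$-th leaf $(i,j)$, where $j$ is its variable. Then (a) applies with $w=u$. If both formulas have width $W$, then (2) holds with $B=\sqrt W$.*

**Proof** Let $\mathrm{fwd}(F)$ list the leaves of $F$ from left to right. Let $\mathrm{rev}(F)$ list them after reversing the order of the children at every maximum gate. Put

$$s^N=\mathrm{fwd}(F_0)\,\mathrm{fwd}(F_1),\qquad s^\theta=\mathrm{rev}(F_\theta).$$

Two leaves of $F_\theta$ occur in the same order in $s^N$ and $s^\theta$ exactly when their lowest common ancestor is a sum gate. A set of leaves therefore forms a common subsequence exactly when it meets at most one child subtree of every maximum gate, that is, when it lies in a term. The sets of letters that an alignment can pair with themselves are exactly the common subsequences. Since $u\ge0$, part (a) follows. In part (b), every feature vector is a sum of at most $W$ distinct unit vectors. ∎

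### 4.2 Checking a Linear Equation

Let $\mathbb F$ be a field with $q$ elements. Index a vector $x\in\mathbb F^{2^\mu}$ by $\{0,1\}^\mu$, and let $\tilde x$ be the multilinear polynomial that extends it. Introduce a real variable $[r,\beta]$ for each $r\in\mathbb F^\mu$ and $\beta\in\mathbb F\cup\{\bot\}$. Encode $x$ by the assignment

$$u_x[r,\beta]=\begin{cases}1&\text{if }\tilde x(r)=\beta,\\0&\text{otherwise.}\end{cases}\tag{5}$$

Then $\|u_x\|^2=q^\mu$. The following is the sum-check protocol [13] for an inner product [1]. As in [2, 5], the prover's moves become maxima and the verifier's random choices become sums.

**Lemma 3** *For all $\lambda\in\mathbb F^{2^\mu}$ and $\alpha\in\mathbb F$ there is a formula $\mathrm{SC}_{\lambda,\alpha}$ of size at most $q^{3\mu+1}$ in which every term has exactly one leaf $[r,\cdot]$ for each $r\in\mathbb F^\mu$. For all $x$,*

$$\mathrm{SC}_{\lambda,\alpha}(u_x)=q^\mu\ \text{ if }\lambda^Tx=\alpha,\qquad \mathrm{SC}_{\lambda,\alpha}(u_x)\le2\mu q^{\mu-1}\ \text{ otherwise.}$$

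**Proof** We define formulas $S(r;\alpha)$ for prefixes $r\in\mathbb F^{\mu-j}$ by induction on $j$. For $j=0$, take the maximum of the leaves $[r,\beta]$ with $\beta\in\mathbb F$ and $\tilde\lambda(r)\beta=\alpha$. If there is no such $\beta$, take the leaf $[r,\bot]$. For $j>0$, let

$$S(r;\alpha)=\max_{g}\ \sum_{t\in\mathbb F}S\big((r,t);g(t)\big),$$

where $g$ ranges over the $q^2$ polynomials of degree at most 2 with $g(0)+g(1)=\alpha$. Let $\mathrm{SC}_{\lambda,\alpha}$ be the formula for the empty prefix. The claims about size and terms follow from the recursion, as does the bound $S(r;\alpha)(u_x)\le q^j$.

Put $\sigma(r)=\sum_{c\in\{0,1\}^j}\tilde\lambda(r,c)\,\tilde x(r,c)$. We show that $S(r;\alpha)(u_x)$ equals $q^j$ if $\alpha=\sigma(r)$, and is at most $2jq^{j-1}$ otherwise. This is clear for $j=0$. For $j>0$, the polynomial $g^*(t)=\sigma(r,t)$ has degree at most 2 and satisfies $g^*(0)+g^*(1)=\sigma(r)$. If $\alpha=\sigma(r)$, choosing $g^*$ gives the value $q^j$. Otherwise every admissible $g$ differs from $g^*$ and agrees with it at no more than two points. The value is then at most

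$$2q^{j-1}+q\cdot2(j-1)q^{j-2}=2jq^{j-1}.$$

For the empty prefix, $\sigma$ equals $\lambda^Tx$. ∎

At constant margin, Lemma 3 needs $q$ to be at least of order $\mu$. On its own it therefore stores only $L^{O(1/\log\log L)}$ bits. We will apply it to short vectors only, after a first step that does most of the work.

### 4.3 Taylor Polynomials along a Line

For a polynomial $f$ in $X=(X_1,\dots,X_m)$ and a point $y\in\mathbb F^m$, expand $f$ in the monomials of $X-y$. Let $T_yf$ be the sum of the terms of total degree less than $h$. Tables of such Taylor coefficients are used in private information retrieval [20] and in multiplicity codes [11]. There, $f(z)$ is recovered by reconstructing the whole restriction of $f$ to a line through $z$. A maximum gate over all such restrictions would be far too large for our purpose. In characteristic 2, only $h$ of the $h^2$ coefficients of the restriction have to be guessed.

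**Lemma 4** *Let $q$ and $h$ be powers of 2, and let $f$ have total degree less than $h^2$. For all $z,v\in\mathbb F^m$ there is a univariate polynomial $G^*$ of degree less than $h$ such that*

$$G^*(0)=f(z)\qquad\text{and}\qquad G^*(t^h)=(T_{z+tv}f)(z)\quad\text{for all }t\in\mathbb F.$$

**Proof** Write $g(Y)=f(z+Yv)=\sum_{i<h^2}g_iY^i$ and set $G^*(Y)=\sum_{j<h}g_{jh}Y^j$. Then $G^*(0)=g_0=f(z)$.

Fix $t$ and let $y=z+tv$. Substituting $X=z+Yv$ gives $X-y=(Y-t)v$. A term of degree $i$ in $X-y$ thus becomes a scalar multiple of $(Y-t)^i$. It follows that $(T_yf)(z+Yv)$ is the remainder of $g$ modulo $(Y-t)^h$. Since $h$ is a power of the characteristic, $(Y-t)^h=Y^h-t^h$. The remainder is therefore obtained by replacing $Y^h$ with $t^h$, and its value at $Y=0$ is $\sum_jg_{jh}t^{jh}=G^*(t^h)$. ∎

## 5 Lower Bounds

The first lower bound shows that Theorem 1 is optimal up to a factor $L^{o(1)}$.

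**Theorem 2** (NUMBER OF EXAMPLES)
*There is a constant $c$ such that the following holds for all sufficiently large $L$ and all $\rho\ge1+c/\log\log L$. In a tied-match model with at most $\rho^2L$ parameters, any learner with $b$-bit hints that succeeds on all $(L,\rho)$-tasks with one decoy needs*

$$n\ \ge\ \frac{\rho^2}{b+1}\;L^{\,1-c\,\log\log\log L/\log\log L}\tag{6}$$

*examples.*

**Proof** *Parameters.* For a large integer $m$, choose powers of two $q$ and $h$ with

$$m\le q<2m,\qquad \frac{m}{2\log^2m}<h\le\frac{m}{\log^2m}.$$

Let $\mu=\lceil h\log(m+1)\rceil=O(m/\log m)$. Fix a set $\Gamma\subseteq\mathbb F$ of size $\lceil h^2/m\rceil\le q$, and put $k=|\Gamma|^m$ and $W=q^{m+\mu}$.

*Encoding.* Given a function $x:\Gamma^m\to\{0,1\}$, let $f$ be the polynomial of degree less than $|\Gamma|$ in each variable that interpolates $x$. Its total degree is at most $m(|\Gamma|-1)<h^2$.

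For $y\in\mathbb F^m$, let $J_y$ list the coefficients of $T_yf$ in the monomials of $X-y$. There are at most $(m+1)^{h}\le2^\mu$ of them, and we pad the list with zeros to length $2^\mu$. Then

$$(T_yf)(z)=\lambda(z-y)^TJ_y,\tag{7}$$

where $\lambda(z-y)$ lists the values of the same monomials at $z-y$, padded in the same way. Note that $\lambda(z-y)$ does not depend on $f$.

For every $y$, take a separate block of the variables of Section 4.2 and assign it the values $u_{J_y}$ from (5). Call the whole assignment $u$. It satisfies $\|u\|^2=W$.

*Formulas.* Write $\mathrm{SC}^y$ for the formula of Lemma 3 on block $y$. Let $\mathcal V$ contain one nonzero vector from each one-dimensional subspace of $\mathbb F^m$. For $z\in\Gamma^m$ and $\theta\in\{0,1\}$, define

$$F_{z,\theta}=\sum_{v\in\mathcal V}\ \ \max_{\substack{\deg G<h\\ G(0)=\theta}}\ \ \sum_{t\in\mathbb F\setminus\{0\}}\mathrm{SC}^{\,z+tv}_{\lambda(-tv),\,G(t^h)}.\tag{8}$$

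These formulas do not depend on $x$. The points $z+tv$ cover $\mathbb F^m\setminus\{z\}$ exactly once. Hence every term has exactly one leaf for each pair of a block $y\ne z$ and a point $r\in\mathbb F^\mu$. In particular, $F_{z,\theta}$ has width $W$. Its size is at most $q^m\cdot q^{h-1}\cdot q^{3\mu+1}=q^{m+h+3\mu}$.

*Margin.* Fix $v$ and let $G^*$ be the polynomial from Lemma 4. By (7), the linear equation tested at $t$ in (8) is true exactly when $G(t^h)=G^*(t^h)$.

If $\theta=x(z)$, then $G^*$ is admissible for every $v$, and it makes all equations true. Lemma 3 gives

$$F_{z,\theta}(u)=(q^m-1)q^\mu\ge W(1-1/q).$$

If $\theta\ne x(z)$, then every admissible $G$ differs from $G^*$. The map $t\mapsto t^h$ is a bijection of $\mathbb F$, so at most $h-1$ of the equations on each line are true. Using $|\mathcal V|=(q^m-1)/(q-1)$ and $h\le q$, we get

$$F_{z,\theta}(u)\le|\mathcal V|\Big((h-1)q^\mu+(q-1)\,2\mu q^{\mu-1}\Big)\le W\,\frac{h+2\mu}{q}.$$

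The two values differ by at least $(1-\eta)W$, where $\eta=(h+2\mu+1)/q=O(1/\log m)$.

Apply Lemma 2(b) to each pair $F_{z,0},F_{z,1}$, and let $w_x=u/((1-\eta)W)$. We obtain $k$ questions of length at most $L_m=2q^{m+h+3\mu}$. They are shattered at ratio

$$\rho_0=\sqrt W\,\|w_x\|=\frac1{1-\eta}=1+O(1/\log m).$$

*Counting.* Our choices give

$$\log L_m=m\log m+O(m),\qquad \log k\ge m\log\frac{m}{4\log^4m}=m\log m-O(m\log\log m).$$

Given $L$, take the largest $m$ with $L_m\le L$. Then $L<L_{m+1}$, so $\log L=m\log m+O(m)$ and $\log m=(1+o(1))\log\log L$. Consequently

$$\rho_0=1+O(1/\log\log L),\qquad k\ge L^{1-O(\log\log\log L/\log\log L)}.$$

Lemma 1 now gives (6). It uses at most $\rho^2$ copies, each with $W(q+1)\le L$ parameters. ∎

The contrast with Section 3.1 is sharpest for a single copy of this construction. There, the feature vector of a best alignment to the homolog is $u$ with one block set to zero. Using it in place of $u$ changes any score by at most $q^\mu$, which is far below the gap $(1-\eta)W$. One aligned example thus yields a perfect predictor, while $L^{1-o(1)}$ unaligned examples are needed to reach error $1/4$.

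Theorem 2 lets many letters share a parameter and gives gaps no attributes. The next theorem removes both features at the price of a polylogarithmic ratio $\rho$. It uses the usual local decoding of Reed–Muller codes. A link between locally decodable codes and slow convergence of sample means appears in [4].

**Theorem 3** (CONVENTIONAL EDIT COSTS)
*Fix $0<\delta<1$. For all sufficiently large $L$ and all $\rho\ge10(\log L)^{4/\delta}$, there is an edit-cost model in which any learner with $b$-bit hints that succeeds on all $(L,\rho)$-tasks with one decoy needs $n\ge\rho^2L^{1-\delta}/(b+1)$ examples.*

**Proof** Let $q$ be the power of two with $(\log L)^{2/\delta}\le q<2(\log L)^{2/\delta}$. Let $m$ be the largest integer with $2q^{m+1}\le L$, and fix $\Gamma\subseteq\mathbb F$ of size $\lceil(q-1)/m\rceil$. Interpolate $x:\Gamma^m\to\{0,1\}$ by $f$ as before. Now $f$ has total degree at most $q-2$, so its values on any line sum to zero. Choose an additive map $\pi:\mathbb F\to\mathbb F_2$ with $\pi(1)=1$. For $z\in\Gamma^m$ and $v\ne0$ we obtain

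$$x(z)=\sum_{t\ne0}\pi(f(z+tv))\pmod 2.\tag{9}$$

Introduce variables $[y,\beta]$ for $y\in\mathbb F^m$ and $\beta\in\mathbb F_2$. Let $u[y,\beta]$ be 1 if $\pi(f(y))=\beta$, and 0 otherwise. For a nonempty set $E$ of points, define a formula $Q_{E,\theta}$ as follows. If $E=\{y\}$, it is the leaf $[y,\theta]$. Otherwise split $E$ as evenly as possible into $E'$ and $E''$, and let

$$Q_{E,\theta}=\max_{\beta\in\mathbb F_2}\big(Q_{E',\beta}+Q_{E'',\theta+\beta}\big).$$

Its terms correspond to the bit assignments on $E$ of parity $\theta$. Its value at $u$ is therefore $|E|$ if the bits $\pi(f(y))$, $y\in E$, have parity $\theta$, and $|E|-1$ otherwise. If $|E|\le q$, the recursion has depth at most $\log q$, so each point occurs in at most $q$ leaves.

With $\mathcal V$ as before, let $F_{z,\theta}=\sum_{v\in\mathcal V}Q_{\{z+tv\,:\,t\ne0\},\theta}$. This formula has size at most $q^{m+1}$. By (9), the value for $\theta=x(z)$ exceeds the other value by $|\mathcal V|\ge q^{m-1}$.

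Use the alphabet of triples $(y,\beta,i)$ with $1\le i\le2q$. For each $z$, name the leaves of $F_{z,0}$ and $F_{z,1}$ by distinct letters, giving a leaf $[y,\beta]$ a letter $(y,\beta,i)$. Let $w_x$ score the pairing of $(y,\beta,i)$ with itself by $u[y,\beta]/q^{m-1}$, and every other operation by 0. Lemma 2(a) gives a margin of at least 1, and $\|w_x\|^2=2q^{m+1}/q^{2m-2}$.

No sequence repeats a letter, so the operations in any alignment are distinct. There are at most $3q^{m+1}$ of them, including gaps, so we may take $B^2=3q^{m+1}$. Thus $k=|\Gamma|^m$ questions are shattered at ratio $\rho_0=\sqrt6\,q^2\le10(\log L)^{4/\delta}$.

Finally, $q^m>L/(2q^2)$ and $(2m)^m\le(\log L)^{\log L/\log q}\le L^{\delta/2}$. Hence $k\ge(q/2m)^m\ge L^{1-\delta/2}/(2q^2)$. Lemma 1 gives $n(b+1)\ge\rho^2L^{1-\delta/2}/(144q^6)$, which is at least $\rho^2L^{1-\delta}$ for large $L$. ∎

It remains to consider running time. For fixed $\rho$, the algorithm in Proposition 1 is polynomial, whereas the one in Theorem 1 is exponential in $L$. We rule out polynomial time under the following form of the Learning with Errors (LWE) assumption [16].

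**Assumption** *There are primes $q=q(\kappa)$ with $\kappa\le q\le\kappa^{O(1)}$, and distributions $\chi_\kappa$ on integers of absolute value at most $q/(8M)$, where $M=2(\kappa+1)\lceil\log q\rceil$, with the following property. Let $A\in\mathbb F_q^{M\times\kappa}$ and $x\in\mathbb F_q^\kappa$ be uniform, and let $\nu\sim\chi_\kappa^M$. No randomized algorithm running in time $\kappa^{O(\log\kappa)}$ distinguishes $(A\mid Ax+\nu)$ from a uniform matrix with advantage at least $1/5$ for all large $\kappa$.*

A typical choice is $q\approx\kappa^3$ with truncated Gaussian noise of width $2\sqrt\kappa$. Following [9, 10], we use ciphertexts as training examples. Lemma 3 lets an alignment model decrypt them at a ratio tending to 1.

**Theorem 4** (RUNNING TIME)
*Under the Assumption, for no fixed $\rho>1$ is there a learner without alignments that trains and predicts in time polynomial in $L$ and succeeds on all $(L,\rho)$-tasks with one decoy in the tied-match model with $L$ parameters.*

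**Proof** Given a matrix $Z\in\mathbb F_q^{M\times(\kappa+1)}$, generate an example as follows. Draw a uniform bit $\theta$ and a uniform $c\in\{0,1\}^M$, and form Regev's ciphertext

$$\lambda^T=c^TZ+(0,\dots,0,\theta\lfloor q/2\rfloor).$$

Pad vectors with zeros to length $2^\mu$, where $\mu=\lceil\log(\kappa+1)\rceil$. Let $I_0$ be the set of residues at distance less than $q/4$ from 0, and let $I_1$ be its complement. Apply Lemma 2(b) to the formulas $F_i=\max_{\alpha\in I_i}\mathrm{SC}_{\lambda,\alpha}$ for $i=0,1$, and declare candidate $\theta$ the homolog. The question depends only on $\lambda$. Both formulas have width $q^\mu$. Their total size and their number of variables are at most $L=q^{3\mu+2}=\kappa^{O(\log\kappa)}$, and they can be written down in time polynomial in $L$.

Train the supposed learner on such examples, and accept $Z$ if it answers one fresh example correctly. This takes time $\kappa^{O(\log\kappa)}$.

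Suppose that $Z=(A\mid Ax+\nu)$, and put $x'=(-x,1)$. Then $\lambda^Tx'=c^T\nu+\theta\lfloor q/2\rfloor$, which lies in $I_\theta$ because $|c^T\nu|\le q/8$. By Lemma 3, the homolog wins under $u_{x'}$ by at least $q^\mu(1-2\mu/q)$. The examples therefore form a task of ratio $1/(1-2\mu/q)$, which is at most $\rho$ for large $\kappa$. We accept with probability at least $3/4$.

Suppose instead that $Z$ is uniform. By the leftover hash lemma, $(Z,c^TZ)$ is within statistical distance $\frac12\sqrt{q^{\kappa+1}/2^M}=o(1)$ of uniform. Up to this distance, the fresh bit $\theta$ is independent of the fresh question and the training sample together. We accept with probability at most $1/2+o(1)$, which contradicts the Assumption. ∎

## 6 Conclusions

The known-alignment assumption of [8] is what makes a guarantee in terms of the margin ratio alone possible. Without it, the worst-case number of examples on separable tasks grows from $O(\rho^2)$ to $\rho^2L^{1-o(1)}$ for every fixed $\rho>1$. Under quasi-polynomial hardness of LWE, efficient learning also becomes impossible. The main construction treats the maximization over alignments as a prover who helps to read one bit out of a vector. This resembles Raz's retrieval of bits from a quantum low-degree extension [15], but here the entire protocol tree has size nearly linear in the number of stored bits.

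Our alphabets grow with $L$, so the results do not apply to a fixed substitution matrix over the twenty amino acids. We leave open whether the factor $L^{o(1)}$ in Theorem 2 can be removed, and whether Theorem 3 holds at constant $\rho$.
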